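# When Does Alternation Hurt? A Stein–Rosenberg Theorem for Quadratic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

On bilinear zero-sum games, alternating optimistic gradient descent converges whenever its simultaneous version does. We ask how much of this game-by-game comparison survives at a general saddle point, where the local model is a convex-concave quadratic game. For gradient descent and optimistic gradient descent, it fails at every positive curvature level $s$. However, the smallest counterexample has dimension $\exp((\chi+o(1))/s)$, and the smallest overshoot of the simultaneous iterates on a counterexample is $\exp\exp((\chi+o(1))/s)$. Here $\chi$ is $\pi$ times the difference between the two bilinear step-size thresholds. At small steps in dimension $n$, alternation shrinks the spectral gap by a worst-case factor $\Theta(n)$ without optimism and $\Theta(n/\ln n)$ with it. In total squared error, by contrast, it loses at most a factor $1+O(\text{step size})$, independently of dimension and conditioning.

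## 1 Introduction

A gradient method for $\min_x\max_y f(x,y)$ can update the players simultaneously (Jacobi, J) or in turn (Gauss–Seidel, GS). For a class of linear systems, Stein and Rosenberg (1948) compared the two orders on each individual instance. Zhang and Yu (2020) found an analogue for games: on a bilinear game, any parameters that make Jacobi optimistic gradient descent (OGD) converge also make GS OGD converge. They observed the same implication in GAN experiments with OGD and gradient descent (GD), and suggested that it might extend beyond bilinear games.

Later comparisons have mostly concerned worst-case rates over a class of games. For strongly-convex-strongly-concave problems with condition number $\kappa$, Zhang, Wang, Lessard and Grosse (2022) proved local complexity $O(\kappa)$ for GS GD, against order $\kappa^2$ for Jacobi GD. Lee, Cho and Yun (2024) obtained a global separation. Such results leave open whether alternation can be much worse on a particular game. For regret matching, neither order is uniformly better (Nguyen et al., 2026).

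The closest work on individual quadratic games is by Wang and Chizat (2023). They expand the spectral radii around a bilinear game with distinct singular values, and find that GS GD follows the gradient flow to high order. We seek comparisons that hold uniformly over all games, and ask:

- When exactly can Jacobi updates converge while GS updates do not?
- If both converge, how much worse can the GS exponent be?
- Is there a measure of speed in which alternation is essentially never worse?

**Contributions.** Table 1 gives the answers. Its first three rows have matching upper and lower bounds. The last row is a dimension-free Stein–Rosenberg theorem that needs neither strong convexity nor separated eigenvalues.

*Table 1. Here $s$ is the curvature and $\varepsilon$ is the norm of the Jacobian, both multiplied by the step size.*

| | GD | Standard OGD | Theorem |
|---|---|---|---|
| Least dimension in which only Jacobi converges | $e^{(2\pi+o(1))/s}$ | $e^{(\chi+o(1))/s}$, with $\chi=\pi(\frac23-\frac1{\sqrt3})$ | 3.2 |
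| Least Jacobi overshoot on such a game | $\exp e^{(2\pi+o(1))/s}$ | $\exp e^{(\chi+o(1))/s}$ | 3.2 |
| Worst ratio of spectral gaps, J over GS | $\Theta(n)$ | $\Theta(n/\ln n)$ | 4.1 |
| Ratio of total errors, GS over J | $\le1+O(\varepsilon)$ | $\le1+O(\varepsilon)$ | 5.1 |

## 2 Preliminaries

We study
$$f(x,y)=\tfrac12x^\top Ax+x^\top Ey-\tfrac12y^\top By,\qquad x,y\in\mathbb R^n,\quad A,B\succeq0 .$$
This is the second-order model of a smooth game at a local saddle point. The blocks need not commute. Unless stated otherwise, "game" means such an $f$. Put
$$S=\begin{bmatrix}A&0\\0&B\end{bmatrix},\quad K=\begin{bmatrix}0&E\\-E^\top&0\end{bmatrix},\quad M=S+K,\quad H=\begin{bmatrix}A&E\\E^\top&B\end{bmatrix}.$$
We call the operator norm $\|S\|$ the *curvature*.

**Algorithms.** Fix an optimism parameter $c\ge0$. The iterates $z^t=(x^t,y^t)$ follow
$$z^{t+1}=z^t-(1+c)d^t+c\,d^{t-1},$$
where
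$$\text{J: } d^t=(Ax^t+Ey^t,\;By^t-E^\top x^t),\qquad \text{GS: } d^t=(Ax^t+Ey^t,\;By^t-E^\top x^{t+1}).$$
GD is $c=0$ and standard OGD is $c=1$.

Step sizes $\eta_1,\eta_2$ are absorbed by rescaling the variables, which replaces $(A,E,B)$ by $(\eta_1A,\sqrt{\eta_1\eta_2}E,\eta_2B)$. In the notation of Zhang and Yu, we therefore cover $\alpha_i=(1+c)\eta_i$ and $\beta_i=c\eta_i$. Norms refer to the rescaled variables. When we measure a trajectory, we start it with $d^{-1}=0$.

**Characteristic matrices.** Let $h(\lambda)=1+c-c/\lambda$. As in Zhang, Poupart and Yu (2020), the nonzero eigenvalues of the two iterations are the points where the following matrices are singular:
$$P_{\rm J}(\lambda)=(\lambda-1)I+h(\lambda)M,\qquad P_{\rm GS}(\lambda)=(\lambda-1)I+h(\lambda)\begin{bmatrix}A&E\\-\lambda E^\top&B\end{bmatrix}.$$
We call these points *roots* and denote the spectral radii by $r_{\rm J}$ and $r_{\rm GS}$. A method *converges* if it tends to zero from every initialization, that is, if its radius is less than one.

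If $\zeta^2=\lambda$ and $U=\operatorname{diag}(I,\zeta I)$, then
$$P_{\rm GS}(\lambda)=\zeta h(\lambda)\,U\big(\nu I+\zeta^{-1}S+K\big)U^{-1},\qquad \nu=\frac{\zeta-\zeta^{-1}}{h(\lambda)}.\tag{2.1}$$
For $z^0=z=(x,y)$ and $z'=(0,E^\top x)$, summing the recursions gives
$$\sum_{t\ge0}z^t\lambda^{-t}=\begin{cases}\lambda P_{\rm J}(\lambda)^{-1}z&\text{(J)},\\ \lambda P_{\rm GS}(\lambda)^{-1}(z-h(\lambda)z')&\text{(GS)}.\end{cases}\tag{2.2}$$

**Bilinear thresholds.** Define
$$g=\frac2{1+2c},\qquad j=\begin{cases}0,&c\le\frac12,\\[2pt] \frac1c\sqrt{\frac{2c-1}{2c+1}},&c>\frac12.\end{cases}$$
For $c>0$, $S=0$ and invertible $E$, the conditions of Zhang and Yu reduce to $\|E\|<j$ for Jacobi and $\|E\|<g$ for GS. We always have $j<g$, since $g^2-j^2=c^{-2}(1+2c)^{-2}$ when $c>\frac12$.

Let $\rho(w)$ be the largest modulus of a zero of $\lambda^2+((1+c)w-1)\lambda-cw$. Then $r_{\rm J}$ is the maximum of $\rho$ over the eigenvalues of $M$. The next two lemmas are proved in Appendix A.

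**Lemma 2.1.** *For small $w$, the larger zero is $1-w+cw^2+O(|w|^3)$. Moreover, $\rho(i\sigma)<1$ for $0<\sigma<j$, and $\rho(i\sigma)>1$ for $\sigma>j$.*

Our examples use the known complex symmetry of Toeplitz matrices (see Garcia and Putinar, 2006). Write $Z_+=(Z+Z^*)/2$ and $Z_-=(Z-Z^*)/2$.

**Lemma 2.2.** *For every complex $n\times n$ Toeplitz matrix $Z$, there are real symmetric matrices $A=B$ and $E$ such that $M$ is unitarily similar to $Z\oplus\bar Z$. In particular, $\|S\|=\|Z_+\|$, $\|E\|=\|Z_-\|$, and $S\succeq0$ iff $Z_+\succeq0$.*

## 3 Exact conditions

Call a game *nondegenerate* if $M$ is invertible and, when $c=0$, has no purely imaginary eigenvalue. For $c=0$ this means that the gradient flow converges, a condition studied by Wang and Chizat (2023). Jacobi convergence implies nondegeneracy, because $\rho(0)=1$, and $\rho(i\sigma)\ge1$ when $c=0$.

We begin with a saddle-point counterpart of the Ostrowski–Reich criterion (see Varga, 2000). Proofs for this section are in Appendix B.

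**Theorem 3.1 (GS condition).** *GS updates converge iff the game is nondegenerate and $H\prec gI$.*

Call a game a *counterexample* if $r_{\rm J}<1\le r_{\rm GS}$. Its *overshoot* is the supremum of $\|z^t\|/\|z^0\|$ over all times and all Jacobi trajectories. Among counterexamples with curvature at most $s$, let $N(s)$ be the least dimension $n$ and let $\Gamma(s)$ be the infimum of the overshoot.

**Theorem 3.2 (size of a counterexample).** *For every $c\ge0$ and $s>0$, there is a counterexample with curvature at most $s$. Furthermore,*
$$\lim_{s\to0}s\ln N(s)=\lim_{s\to0}s\ln\ln\Gamma(s)=\pi(g-j).$$

Thus, in dimension $n$, the Stein–Rosenberg implication holds for all games up to curvature $(\pi(g-j)+o(1))/\ln n$, and no further. The statement about $\Gamma$ places no restriction on dimension. At small curvature, Jacobi can win only if it first amplifies some initial error by a doubly exponential factor.

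The counterexamples are explicit. For GD, one has $n=1456$, $\|S\|\le1$ and $r_{\rm J}=1/2$.

**Remark.** The logarithm of the dimension comes from a phenomenon found by Kahan (1973): a matrix with real spectrum can have a skew-Hermitian part that is larger than its Hermitian part by a factor of order $\ln n$. Pokrzywa (1981) found the sharp constant. Our example uses the triangular Hilbert matrix familiar from that problem. For the converse we prove a version of their bound in which the dimension is replaced by the logarithm of a resolvent norm (Lemma B.1).

Theorem 3.1 rules out counterexamples when the whole Jacobian is small. Convexity is essential for this.

**Proposition 3.3.** *If $S$ may be indefinite, then for every $c\ge0$ there are games with $n=2$, arbitrarily small $\|M\|$, and $r_{\rm J}<1<r_{\rm GS}$.*

## 4 Exponents of linear convergence

Zhang and Yu gave a bilinear example with $r_{\rm J}\approx0.790$ and $r_{\rm GS}\approx0.817$. With curvature, the difference can be much larger. Define
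$$\Lambda_n(\varepsilon)=\sup\Big\{\frac{1-r_{\rm J}}{1-r_{\rm GS}}:\ \text{games of dimension }n\text{ with }\|M\|\le\varepsilon,\ r_{\rm J}<1\Big\}.$$

**Theorem 4.1 (worst slowdown).** *For every $c\ge0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$ and as $n\to\infty$,*
$$\Lambda_n(\varepsilon)=\begin{cases}\Theta(n),&c=0,\\ \Theta(n/\ln n),&c>0.\end{cases}$$

The proof is in Appendix C. In the examples, $r_{\rm J}$ stays bounded away from one while $r_{\rm GS}\to1$. For GD, the gradient flow also keeps a fixed spectral gap. So the agreement between the exponents of GS GD and the flow, which Wang and Chizat established perturbatively, is not uniform over games.

## 5 Total error

The exponent describes only the tail of a trajectory. To account for all of it, define for each method
$$\tau(z)=\sum_{t\ge0}\|z^t\|^2\quad(z^0=z),\qquad \tau=\max_{\|z\|=1}\tau(z).$$
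We compare both methods with the reference quantity
$$\tau_*(z)=\frac1{2\pi}\int_{\mathbb R}\|P_{\rm J}(1+i\omega)^{-1}z\|^2d\omega,\qquad\tau_*=\max_{\|z\|=1}\tau_*(z).$$
For GD on a nondegenerate game, $\tau_*(z)=\int_0^\infty\|e^{-tM}z\|^2dt$ is the total error of the gradient flow.

**Theorem 5.1 (Stein–Rosenberg for total error).** *Fix $c\ge0$ and $\gamma>0$. There is a constant $C$, depending only on $c$ and $\gamma$, with the following property. For every nondegenerate game with $H\preceq(g-\gamma)I$ and every unit vector $z$,*
$$|\tau_{\rm GS}(z)-\tau_*(z)|\le C\|M\|\,\tau_* .$$
*If Jacobi updates converge, then also $\tau_*(z)\le\tau_{\rm J}(z)$, and hence*
$$\tau_{\rm GS}\le(1+C\|M\|)\,\tau_{\rm J}.$$

The proof is in Appendix D. By Theorem 3.2, the condition on $H$ cannot be dropped.

**Remark.** For GD, $\tau(z^{t+1})=\tau(z^t)-\|z^t\|^2$, so $\|z^t\|^2\le\tau(1-1/\tau)^t\|z^0\|^2$. If $S\succeq\mu I$, then $\tau_*\le1/(2\mu)$, and we recover the order of the local rate of Zhang, Wang, Lessard and Grosse (2022). Theorem 5.1 also determines $\tau_{\rm GS}$ for each individual game up to a factor $1+O(\|M\|)$, even when $S$ is singular.

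## 6 Conclusions

Measured by spectral radius, the advantage of alternation on bilinear games does not extend to all saddle points. We found the exact scale at which convergence can be lost and the exact order of the worst slowdown. Measured by total squared error, alternation is at least as good as simultaneous play, up to a factor that tends to one with the step size.

Our results concern quadratic games, and so describe nonlinear games only through their linearizations. We assumed that the players share the optimism parameter. Unequal optimism and extra-gradient methods remain to be studied.

## A Proofs in Section 2

Throughout the appendices, a scalar added to a matrix stands for that multiple of $I$. Constants $C$ may change from line to line and may depend on $c$. They never depend on the game or its dimension.

**Proof of Lemma 2.1.** At $w=0$ the zeros are $0$ and $1$. The expansion follows from $\lambda-1=-wh(\lambda)$. For $\lambda=e^{i\theta}$,
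$$\operatorname{Re}\big[(\lambda-1)\overline{h(\lambda)}\big]=(1-\cos\theta)(2c\cos\theta-1).$$
So for $w=i\sigma$ with $\sigma>0$, a zero on the unit circle requires $c>\frac12$ and $\cos\theta=1/(2c)$. There $|\lambda-1|^2=2-1/c$ and $|h|^2=c(1+2c)$, which gives $\sigma=j$.

Hence $\rho(i\sigma)-1$ has constant sign on each of $(0,j)$ and $(j,\infty)$. The sum of the zeros shows that $\rho(w)\to\infty$ as $|w|\to\infty$. Near zero, $\rho(i\sigma)^2=1+(1-2c)\sigma^2+O(\sigma^3)$. These facts determine the two signs. ∎

**Proof of Lemma 2.2.** Let $F$ reverse the order of the coordinates, so that $FZF=Z^\top$. The matrix $Q=(I+iF)/\sqrt2$ is symmetric and unitary, with $QF=iQ^*$ and $FQ^*=-iQ$. Therefore
$$(Q^*ZQ)^\top=QFZFQ^*=Q^*ZQ .$$
Write $Q^*ZQ=A+iE$ with $A,E$ real symmetric, and put $B=A$. On the orthogonal subspaces $\{(v,\pm iv):v\in\mathbb C^n\}$, the matrix $M$ acts as $A\pm iE$. ∎

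## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

Put $W=gI-H$ and $p=(\lambda-1)/(\lambda+1)$. The block matrix in $P_{\rm GS}$ equals $\frac{\lambda+1}2M-\frac{\lambda-1}2H$. Hence $P_{\rm GS}(-1)=-(1+2c)W$, and elsewhere
$$P_{\rm GS}(\lambda)=\frac{(\lambda+1)h(\lambda)}2\,T(p),\qquad T(p)=pW+\frac{(2-g)p}{1+(1+2c)p}+M.$$
The region $|\lambda|\ge1$, $\lambda\ne-1$, corresponds to $\operatorname{Re}p\ge0$, $p\ne1$, and $h$ does not vanish there. The matrix $T(1)$ is block triangular with diagonal $2/(1+c)$, so it is invertible. Thus GS converges iff $W$ is invertible and $T(p)$ is invertible for all $\operatorname{Re}p\ge0$.

On this half-plane the scalar term of $T$ has nonnegative real part. The real part is positive if $c>0$ and $p\neq0$.

*Necessity of $W\succ0$.* Suppose that $W$ is invertible and has a negative eigenvalue. For $t>0$ and imaginary $p$, the Hermitian part of $T(p)+t$ is positive definite. The polynomial $\det[(1+(1+2c)p)(T(p)+t)]$ has degree $4n$ and a leading coefficient independent of $t$. So its number of zeros in $\operatorname{Re}p>0$ is constant for $t>0$.

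As $t\to\infty$, we have $t^{-1}(T(tq)+t)\to qW+I$ locally uniformly in $\operatorname{Re}q>0$. The limit is singular at some $q>0$, so this number is positive by Hurwitz's theorem. Letting $t\to0$ gives a zero with $\operatorname{Re}p\ge0$, and GS does not converge.

*The case $W\succ0$.* The Hermitian part of $T(p)$ is positive definite for $\operatorname{Re}p>0$. If $c>0$, this also holds for imaginary $p\ne0$, and only $T(0)=M$ remains. This proves the theorem for $c>0$.

Let $c=0$. By (2.1), $e^{i\theta}$ with $|\theta|<\pi$ is a root iff $(i\omega+e^{-i\theta/2}S+K)v=0$ for some $v\ne0$, where $\omega=2\sin(\theta/2)$. Taking the real part of the inner product with $v$ shows that this is equivalent to $Sv=0$ and $(i\omega+K)v=0$. By the same argument, it is equivalent to $(i\omega+M)v=0$. Since $\|K\|=\|E\|\le\lambda_{\max}(H)<2$, every imaginary eigenvalue of $M$ arises in this way. ∎

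### B.2 A dimension-free bound on the skew part

**Lemma B.1.** *Let $0\preceq S\preceq sI$ with $0<s\le1$, and let $b\ge0$ and $G\ge e$. Suppose that $\|(M-w)^{-1}\|\le G$ on*
$$\Pi=\{w:|\operatorname{Re}w-s/2|\le s,\ \operatorname{Im}w\ge b\}.$$
*Then for every $\delta\in(0,1)$,*
$$\|K\|\le b+(1+\delta)\frac s\pi\ln\ln G+C_\delta s .$$

**Proof.** The matrix $M'=\frac2s(M-\frac s2-ib)$ has Hermitian part of norm at most one. So $R(w)=(M'-w)^{-1}$ satisfies
$$\|R(w)\|\le\frac1{|\operatorname{Re}w|-1}\qquad\text{for }|\operatorname{Re}w|>1.\tag{B.1}$$
Put $a=1+\delta/2$ and $k=\pi/(2(1+\delta))$. On the half-strip $|\operatorname{Re}w|\le a$, $\operatorname{Im}w\ge0$, the function $u=\ln(\delta\|R\|/2)$ is subharmonic. It is at most $0$ on the sides and at most $\ln G$ on the base, and it tends to $-\infty$ at infinity. The maximum principle gives
$$u(w)\le\ln G\cdot e^{-k\operatorname{Im}w}\,\frac{\cos(k\operatorname{Re}w)}{\cos ka}.$$
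At height $y_0=k^{-1}\ln\ln G$, the right side is at most $1/\cos ka$. Together with (B.1), this gives $\|(w-iy_0)R(w)\|\le C_\delta$ on the whole line $\operatorname{Im}w=y_0$. The function $(w-iy_0)R(w)$ is holomorphic and bounded above this line, so the same bound holds there.

The skew-Hermitian part of $M'$ has the eigenvalue $i\sigma$, where $\sigma=\frac2s(\|K\|-b)$. A corresponding unit eigenvector $v$ satisfies $\|(M'-i\sigma)v\|\le1$. If $\sigma\ge y_0$, then $\|R(i\sigma)\|\ge1$, and so $\sigma-y_0\le C_\delta$. In either case $\sigma\le y_0+C_\delta$, which is the claim. ∎

### B.3 Proof of Theorem 3.2

*Lower bounds.* Fix $b\in(j,g)$. Constants may depend on $b$. By Lemma 2.1, continuity, and $\rho(w)\to\infty$, there are $d>0$ and $r>1$ such that $\rho\ge r$ within distance $2d$ of the ray $i[b,\infty)$. For small $s$, the set $\Pi$ lies within distance $d$ of this ray.

Take a counterexample with curvature at most $s$, dimension $n$ and overshoot $\Gamma$. It is nondegenerate, so Theorem 3.1 gives $\lambda_{\max}(H)\ge g$. Hence $\|K\|\ge g-s$. We bound the resolvent on $\Pi$ in two ways.

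First, for $w\in\Pi$ choose $|\lambda|\ge r$ with $\lambda-1+h(\lambda)w=0$. Then $P_{\rm J}(\lambda)=h(\lambda)(M-w)$, and (2.2) gives
$$\|(M-w)^{-1}\|\le\frac{(1+2c)\Gamma}{r-1}.$$

Second, every eigenvalue of $M$ has $\rho<1$, so it is at distance at least $d$ from $\Pi$. In a Schur form of $M$, the strictly triangular part $V$ is twice the strictly triangular part of the transformed $S$. Thus $\|V\|\le2\|S\|_F\le2s\sqrt{2n}$. The Neumann series terminates, and
$$\|(M-w)^{-1}\|\le\sum_{k<2n}\|V\|^kd^{-k-1}\le(Cn)^{2n}.$$

Lemma B.1 therefore applies both with $G=C\Gamma$ and with $G=(Cn)^{2n}$. In each case,
$$s\ln\ln G\ge\frac{\pi(g-b-(1+C_\delta)s)}{1+\delta}.$$
For the second choice, $\ln\ln G=(1+o(1))\ln n$ as $n\to\infty$. Let $s\to0$, then $\delta\to0$ and $b\downarrow j$. Both lower limits are at least $\pi(g-j)$.

*Upper bounds.* Fix $b\in(0,j)$ if $j>0$, and put $b=0$ otherwise. Let $L_{kl}=1/(k-l)$ for $k>l$, and $L_{kl}=0$ otherwise. Apply Lemma 2.2 to
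$$Z=\Big(\frac s2+ib\Big)I+\frac{is}\pi L,\qquad n=\big\lceil e^{1+\pi(g-b)/s}\big\rceil .$$
Hilbert's inequality states that $\|L-L^\top\|\le\pi$. Therefore $0\preceq Z_+\preceq sI$. Testing $Z_-=i\big(b+\frac s{2\pi}(L+L^\top)\big)$ on the constant vector gives
$$\|E\|\ge b+\frac s\pi\sum_{k=1}^{n-1}\frac{n-k}{nk}\ge b+\frac s\pi(\ln n-1)\ge g .$$
By Theorem 3.1, GS does not converge.

The only eigenvalues of $M$ are $s/2\pm ib$. For small $s$, Lemma 2.1 gives $r_{\rm J}\le1-s/4$, so this game is a counterexample. It also serves for every larger curvature bound.

Finally, $\|M\|\le C$ because $\|L\|\le1+\ln n$. The Jacobi iteration on $(z^t,d^{t-1})$ is thus a matrix of size $4n$ and bounded norm. Expand its $t$-th power in Schur form. Products with $4n$ or more strictly triangular factors vanish, so the power has norm at most
$$\sum_{k<4n}\binom tkC^kr_{\rm J}^{t-k}\le\sum_{k<4n}\Big(\frac C{1-r_{\rm J}}\Big)^k\le(C'/s)^{4n}.$$
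Both upper limits are therefore at most $\pi(g-b)$. If $j>0$, let $b\uparrow j$. ∎

### B.4 Proof of Proposition 3.3

For small $t>0$, apply Lemma 2.2 to
$$Z=\begin{bmatrix}w&0\\2t^2&w\end{bmatrix},\qquad w=t^4+it^2 .$$
Lemma 2.1 gives $r_{\rm J}^2=1-(1+2c)t^4+O(t^6)<1$. By (2.1), $\lambda$ is a GS root if
$$\Big(\frac{\lambda-1}{h(\lambda)}+t^4+it^2\sqrt\lambda\Big)^2=t^4(1-\lambda).$$
With $\lambda=1-t^2q$, one branch of this equation is $i-q+O(t^2)=t\sqrt q$, which is analytic near $(q,t)=(i,0)$. The implicit function theorem gives a solution $q=i-e^{i\pi/4}t+O(t^2)$. Hence $\operatorname{Re}\lambda>1$. ∎

## C Proofs in Section 4

We prove Theorem 4.1. Take $\varepsilon_0$ small, and in particular less than $g/2$. Then $\|H\|\le2\|M\|<g$, so $r_{\rm J}<1$ implies $r_{\rm GS}<1$.

### C.1 Upper bounds

Put $\delta=1-r_{\rm J}$ and $\eta=1-r_{\rm GS}$. We may assume that $\eta/\delta$ is below a small constant depending on $c$. Choose a GS root $\lambda=(1-\eta)e^{i\theta}$. Since $P_{\rm GS}(\lambda)$ is singular, $|\lambda-1|\le C\varepsilon$. Let $\zeta$ be the principal square root. By (2.1), some $v\neq0$ satisfies
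$$(\nu+M)v=(1-\zeta^{-1})Sv.\tag{C.1}$$
Taking the real part of the inner product with $v$ gives $\operatorname{Re}\nu\le0$.

On the unit circle,
$$\operatorname{Re}\nu(e^{i\theta})=\frac{4c\sin^2(\theta/2)\cos(\theta/2)}{|h(e^{i\theta})|^2}.\tag{C.2}$$
Since $\nu$ is Lipschitz near $\lambda=1$, our root satisfies
$$|\operatorname{Re}\nu|\le C\eta,\qquad\text{and, if }c>0,\quad|\nu|^2+|1-\zeta|^2\le C\eta.\tag{C.3}$$

We claim that $|\nu+w|\ge\delta/C$ for each eigenvalue $w$ of $M$. For $c=0$, this follows from (C.3) and $\operatorname{Re}w\ge1-|1-w|\ge\delta$. For $c>0$, Lemma 2.1 and (C.3) give
$$\delta\le\operatorname{Re}w+C|w|^2\le C|\nu+w|+C\eta,$$
and the last term can be absorbed.

In particular, $R=(\nu+M)^{-1}$ exists. Consider the characteristic function of Livšic (1954),
$$\Theta=I-2S^{1/2}RS^{1/2}.$$
By (C.1), $S^{1/2}v$ is nonzero and is an eigenvector of $\Theta$ with eigenvalue $(1+\zeta)/(1-\zeta)$. Direct expansion gives
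$$\Theta^*\Theta-I=-4(\operatorname{Re}\nu)\,S^{1/2}R^*RS^{1/2}\succeq0.$$
All singular values of $\Theta$ are thus at least one, so $\|\Theta\|\le|\det\Theta|$. Using $M-2S=-M^*$ and $\nu-\bar w=2\operatorname{Re}\nu-\overline{\nu+w}$, we obtain
$$\Big|\frac{1+\zeta}{1-\zeta}\Big|\le\prod_w\frac{|\nu-\bar w|}{|\nu+w|}\le\Big(1+\frac{C\eta}\delta\Big)^{2n},\tag{C.4}$$
where the product is over the eigenvalues of $M$ with multiplicity.

For small $\varepsilon_0$ the left side is at least $e$. Hence $\delta/\eta\le Cn$.

Now let $c>0$. If $\eta/\delta\ge n^{-1/2}$, we are done. Otherwise $\eta<n^{-1/2}$, and (C.3) shows that the left side of (C.4) is at least $n^{1/4}/C$. Hence $\delta/\eta\le Cn/\ln n$ for large $n$.

### C.2 Lower bounds

Let $n\ge3$ and $a=\varepsilon/5$. Let $V$ have ones on the first subdiagonal and in position $(n,1)$, and zeros elsewhere. Apply Lemma 2.2 to
$$Z=a(I-V)+ibI,\qquad|b|\le2a .$$
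Then $\|Z\|\le\varepsilon$. Also $Z_+\succeq0$, because $V+V^\top$ is the adjacency matrix of a cycle. Since $Z$ is triangular, $r_{\rm J}=\rho(a+ib)$.

Put $u=\frac1n\operatorname{Log}\frac{1+\zeta}{1-\zeta}$ and $v_k=e^{ku}$ for $1\le k\le n$. Then
$$\big((1+\zeta)V+(1-\zeta)V^\top\big)v=2(\cosh u-\zeta\sinh u)\,v .$$
This is immediate in the interior rows. In the first and last rows it follows from $(1-\zeta)e^{nu}=1+\zeta$. By (2.1), $\zeta^2$ is therefore a GS root whenever
$$\Phi(\zeta):=\nu+a\Big(\sinh u+\frac{1-\cosh u}\zeta\Big)=-ib .$$
In the ranges used below, $\Phi=\nu+au+O(|u|^2)$. Asymptotic notation refers to $n\to\infty$ with $a$ fixed.

*The case $c>0$.* Take $b=0$, so that $r_{\rm J}\le1-a/2$. For $\zeta=1-t$ with small $t>0$, the function $\Phi$ is real and $\nu=-2t+O(t^2)$. Consequently,
$$\Phi(1-n^{-2})=(2a+o(1))\frac{\ln n}n,\qquad\Phi\Big(1-\frac{a\ln n}n\Big)=(-a+o(1))\frac{\ln n}n .$$
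There is a zero between these points, so $1-r_{\rm GS}\le2a\ln n/n$. Thus $\Lambda_n(\varepsilon)\ge n/(4\ln n)$.

*The case $c=0$.* Put $\varphi=\arcsin(a/2)$ and $\ell=\ln\cot(\varphi/2)>0$. Take $\zeta=e^{-t-i\varphi}$ with $0\le t\le a\ell/n$. Since $\nu=\zeta-\zeta^{-1}$,
$$\operatorname{Re}\Phi=-2t\cos\varphi+\frac{a\ell}n+O(n^{-2}),\qquad\operatorname{Im}\Phi=-a+O(n^{-1}).$$
The real part changes sign on this interval. At a zero of the real part, choose $b=-\operatorname{Im}\Phi$. For large $n$ we have $|b|\le2a$ and $r_{\rm J}=|1-a-ib|\le1-a/2$, while $1-r_{\rm GS}\le2a\ell/n$. Thus $\Lambda_n(\varepsilon)\ge n/(4\ell)$. ∎

## D Proofs in Section 5

We prove Theorem 5.1. On the unit circle, (2.1) shows that alternation rotates the phase of the damping $S$. We bound the effect by the total dissipated energy, in the spirit of comparison arguments for damped waves (Haraux, 1989).

Put $\varepsilon=\|M\|$. The hypothesis on $H$ gives $\varepsilon\le2g$, and GS converges by Theorem 3.1. Constants may now depend on $\gamma$.

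### D.1 The reference system

Define
$$m(p)=\frac p{h(1+p)}=\frac p{1+c}+\frac c{1+c}\cdot\frac p{1+(1+c)p}.$$
We have $\operatorname{Re}m(p)>0$ for $\operatorname{Re}p>0$. On the imaginary axis,
$$\operatorname{Re}m(i\omega)=\frac{c\omega^2}{1+(1+c)^2\omega^2},\qquad|m'(i\omega)|\le1,\qquad1\le|h(1+i\omega)|\le1+c .$$
By nondegeneracy, $m(p)+M$ is invertible for $\operatorname{Re}p\ge0$. Write
$$R(\omega)=(m(i\omega)+M)^{-1},\qquad D(\omega)=\operatorname{Re}m(i\omega)+S .$$
Then $P_{\rm J}(1+i\omega)^{-1}=R/h(1+i\omega)$ and $R^*DR=(R+R^*)/2$. We claim that for every complex vector $b$,
$$\int\|Rb\|^2d\omega\le C\tau_*\|b\|^2,\qquad\int\|D^{1/2}Rb\|^2d\omega=\pi(1+c)\|b\|^2,\tag{D.1}$$
and that
$$\varepsilon^{-1}\le\sup_\omega\|R(\omega)\|\le C\tau_* .\tag{D.2}$$

The first bound follows from the definition of $\tau_*$. It extends to complex $b$ because $R(-\omega)=\overline{R(\omega)}$.

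For the equality, integrate $b^*(m(p)+M)^{-1}b$ around a large right half-disk and take real parts. The integrand is $(1+c)\|b\|^2/p+O(|p|^{-2})$ at infinity.

The lower bound in (D.2) comes from $R(0)=M^{-1}$. For the upper bound, fix $\omega_0$ and choose a unit vector $b$ with $\|R(\omega_0)b\|=\|R(\omega_0)\|=\varrho$. The identity
$$R(\omega_0)=\big[I+(m(i\omega)-m(i\omega_0))R(\omega_0)\big]R(\omega)$$
gives $\|R(\omega)b\|\ge\varrho/2$ for $|\omega-\omega_0|\le1/\varrho$. Now (D.1) yields $\varrho/2\le C\tau_*$.

### D.2 Comparison with Jacobi updates

Suppose that Jacobi converges. Average its iterates over a Poisson clock:
$$\bar z(t)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}z^k .$$
By (2.2), the Laplace transform of $\bar z$ is $P_{\rm J}(1+p)^{-1}z$. Plancherel's theorem and Jensen's inequality give
$$\tau_*(z)=\int_0^\infty\|\bar z(t)\|^2dt\le\sum_k\|z^k\|^2\int_0^\infty e^{-t}\frac{t^k}{k!}\,dt=\tau_{\rm J}(z).$$

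### D.3 Comparison of resolvents

From now on, let $\lambda=e^{i\theta}$, $\zeta=e^{i\theta/2}$ and $\omega=2\sin(\theta/2)$, where $|\theta|\le\pi$. Then $\nu=i\omega/h(\lambda)$ and $1\le|h(\lambda)|\le1+2c$. Put $\tilde R=(\nu+\zeta^{-1}S+K)^{-1}$, which exists because GS converges. We have
$$\tilde R-R=-\tilde R\Delta R,\qquad\Delta=\nu-m(i\omega)+(\zeta^{-1}-1)S .$$
Since $|h(\lambda)-h(1+i\omega)|\le Cc\,\theta^2$,
$$|\nu-m(i\omega)|\le C|\theta|\operatorname{Re}m(i\omega).$$
Both $\Delta$ and $D$ are functions of $S$. It follows that $\Delta=D^{1/2}\Xi D^{1/2}$ with $\|\Xi\|\le C|\theta|$.

Fix $\theta_0<\pi$ and let $|\theta|\le\theta_0$. Constants may depend on $\theta_0$. By (C.2), the Hermitian part $\tilde D=\operatorname{Re}\nu+\cos(\theta/2)S$ of $\tilde R^{-1}$ satisfies $D\preceq C\tilde D$. Since $\tilde R\tilde D\tilde R^*=(\tilde R+\tilde R^*)/2$, we get $\|\tilde RD^{1/2}\|^2\le C\|\tilde R\|$. Similarly, $\|D^{1/2}R\|^2\le\|R\|$. Hence
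$$\|\tilde R\|\le\|R\|+C\|\tilde R\|^{1/2}\|R\|^{1/2}.$$
This and (D.2) imply $\|\tilde R\|\le C\tau_*$, and therefore
$$\|(\tilde R-R)b\|\le C|\theta|\,\tau_*^{1/2}\,\|D^{1/2}Rb\| .$$
On this range $d\theta\le C\,d\omega$. For any fixed vector $b$ and any $\theta_1\le\theta_0$, (D.1) now gives
$$\int_{|\theta|\le\theta_1}\|(\tilde R-R)b\|^2d\theta\le C\theta_1^2\tau_*\|b\|^2,\qquad\int_{|\theta|\le\theta_1}\|\tilde Rb\|^2d\theta\le C\tau_*\|b\|^2.\tag{D.3}$$

### D.4 Comparison with GS updates

Fix a unit vector $z=(x,y)$ and set
$$\phi(\theta)=\|P_{\rm GS}(\lambda)^{-1}(z-h(\lambda)z')\|,\qquad\psi(\omega)=\|P_{\rm J}(1+i\omega)^{-1}z\| .$$
By (2.2) and Parseval's identity, $2\pi\tau_{\rm GS}(z)=\int_{-\pi}^\pi\phi^2d\theta$. By (2.1),
$$\phi=\frac{\|\tilde Rb_\theta\|}{|h(\lambda)|},\qquad b_\theta=z+(\zeta^{-1}-1)(0,y)-\zeta^{-1}h(\lambda)z',\qquad\|z'\|\le\varepsilon .\tag{D.4}$$

*Steps bounded away from zero.* The matrix $P_{\rm GS}(-1)=-(1+2c)(gI-H)$ has inverse of norm at most $1/\gamma$. Since $\varepsilon\le2g$, there is $\theta_0\in(0,\pi)$, depending only on $c$ and $\gamma$, such that $\phi\le C$ for $|\theta|\ge\theta_0$. On the remaining range, apply (D.3) to the three fixed vectors in (D.4). With (D.2), this gives $\tau_{\rm GS}\le C\tau_*$. The theorem follows whenever $\varepsilon$ exceeds a fixed positive constant.

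*Small steps.* Split the integral at $|\omega|=2(1+c)\varepsilon$.

On the low range, $\theta=O(\varepsilon)$, and both $h(\lambda)$ and $h(1+i\omega)$ equal $1+O(\varepsilon)$. Apply the first bound in (D.3) to $z$, and the second to $(0,y)$ and $z'$. This gives $\|\phi-\psi\|_{L^2(d\theta)}\le C\varepsilon\tau_*^{1/2}$ on this range. Consequently,
$$\int_{\rm low}|\phi^2-\psi^2|\,d\theta\le C\varepsilon\tau_* .$$

On the high range, $\|P_{\rm J}(1+i\omega)-i\omega\|\le|\omega|/2$. So the singular values of $P_{\rm J}(1+i\omega)$ lie in $[|\omega|/2,2|\omega|]$, and $\psi\asymp1/|\omega|$. From the definitions,
$$\|\zeta^{-1}P_{\rm GS}(\lambda)-P_{\rm J}(1+i\omega)\|\le C|\theta|\varepsilon\le C|\omega|\varepsilon .$$
Hence $\phi=\psi+O(\varepsilon/|\omega|)=(1+O(\varepsilon))\psi$ on this range.

It remains to change the measure. We have $d\theta-d\omega=O(\theta^2)\,d\theta$. In the integral of $\psi^2$, this costs $O(\varepsilon^2\tau_*)$ on the low range and $O(1)$ on the high range. The missing tail $|\omega|>2$ also contributes $O(1)$. By (D.2), $1\le C\varepsilon\tau_*$, so
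$$\int_{-\pi}^\pi\psi^2\,d\theta=2\pi\tau_*(z)+O(\varepsilon\tau_*).$$
Combining the two ranges gives $\tau_{\rm GS}(z)=\tau_*(z)+O(\varepsilon\tau_*)$. Together with Section D.2, this proves Theorem 5.1. ∎
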